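# Square-Root Smoothing: The Minimax Regret of Learning Density Matrices under Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting a $d\times d$ density matrix $W$ under the loss $-\log\operatorname{Tr}(AW)$ is the matrix version of online portfolio selection. The best regret bounds for $T$ rounds have been $O(\sqrt{dT\log d})$ and $O(d^2\log T)$. We determine the minimax regret up to absolute constants for every dimension, horizon and comparator rank, and we find the leading constant in each regime. Against all density matrices, it is asymptotic to $T\log(d/T)$ for $T\ll d$, to $2\sqrt{dT}$ for $d\ll T\ll d^3$, and to $\frac{d^2-1}{2}\log(T/d^3)$ for $T\gg d^3$. In fixed dimension we identify it up to an additive $o(1)$. The upper bounds come from mixing a regularised estimate with a matrix square root. In the first two regimes, the resulting algorithm stores a single matrix and solves two convex programs per round.

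## 1 INTRODUCTION

Sequential prediction under logarithmic loss underlies universal compression (Shtarkov, 1987), model selection (Rissanen, 1996) and portfolio selection (Cover, 1991). For portfolios on $d$ assets, the minimax regret is known exactly (Ordentlich and Cover, 1998). It has order $d\log(2T/d)$ once $T\ge d$.

In the matrix version, the learner predicts a *density matrix* $W_t$, that is, a positive semidefinite matrix of trace one. An adversary reveals $A_t\succeq0$, and the learner pays $-\log\operatorname{Tr}(A_tW_t)$. This game is known as online learning of quantum states with logarithmic loss. It is the sequential form of maximum-likelihood tomography. With $A_t=\varphi(x_t)\varphi(x_t)^*$ and orthonormal features $\varphi$, it also covers online density estimation by models $x\mapsto\varphi(x)^*W\varphi(x)$ (Rudi and Ciliberto, 2021).

Several portfolio algorithms have been extended to this game, but the counterpart of the Ordentlich–Cover theorem has been missing: *what is the minimax regret of learning a density matrix?* We show that, against comparators of rank at most $k$, its order is

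$$
\mathcal R(d,k,T)=
\begin{cases}
T\log(2d/T), & T\le d,\\
\sqrt{dT}, & d<T\le k^2d,\\
kd\,\log\big(2T/(k^2d)\big), & T>k^2d.
\end{cases}\tag{1}
$$

The unrestricted game is the case $k=d$.

**Related works** Continuous exponential weights give regret $O(d^2\log T)$ (Hazan et al., 2007). Zimmert et al. (2022) obtain $O(d^3\log^2T)$ efficiently, and Tseng et al. (2023) obtain $O(d^2\log(d+T))$ with a volumetric barrier. For shorter horizons, Lin et al. (2020) extend Soft-Bayes (Orseau et al., 2017) and obtain $O(\sqrt{dT\log d})$. Tsai et al. (2023) also reach $\sqrt{dT}$ up to logarithms. By (1), the best of these bounds is off by an unbounded factor, for example at $T=d^3$.

The closest work is Li and Tseng (2026), who derive a regret lower bound for this game through an online-to-batch conversion to tomography. One of our lower bounds also uses tomography. We claim neither that connection nor quadratic growth in $d$ as new. The thresholds $k^2d$ and $d^3$ are familiar from tomography with single-copy measurements (Haah et al., 2017; Guţă et al., 2020; Chen et al., 2023). To our knowledge, our upper bounds and the resulting sharp characterisations are new.

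Koolen et al. (2011) study a different loss, $-\operatorname{Tr}(A\log W)$, for which standard algorithms keep their classical regret. For the present loss, (1) shows that the matrix and diagonal games separate once $T$ and $d$ are large and $T\gg d$.

**Contributions**

(i) We give an algorithm with regret at most $2T\log(1+\sqrt{(d-1)/T})$.

(ii) We prove that a Bures ball of radius $r$ has regret at most $2r\sqrt{2dT}$, even when its centre is singular. This replaces $\log T$ by $\log(T/d^3)$ at long horizons.

(iii) We prove matching lower bounds, including leading constants, and find the additive constant in fixed dimension.

**Organisation of the paper** Section 2 sets up the game and the algorithm. Section 3 contains the upper bounds, and section 4 the lower bounds and minimax rates. The remaining proofs are in Appendix A.

## 2 Square-Root Smoothing

Matrices are complex, $d\ge2$ and $1\le k\le d$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\|\cdot\|_\infty$ for the operator norm. Let $\mathcal S$ be the set of $d\times d$ density matrices, or *states*, and $\mathcal S_k$ the subset of rank at most $k$. Its dimension is

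$$D_k=2dk-k^2-1\in[kd/2,\,2kd].$$

### 2.1 Background

**Regret.** A strategy chooses $W_t\in\mathcal S$ as a function of the nonzero matrices $A_1,\dots,A_{t-1}\succeq0$. Its *wealth* is $w=\prod_{t\le T}\operatorname{Tr}(A_tW_t)$. Put $L_t(\rho)=\sum_{s\le t}\log\operatorname{Tr}(A_s\rho)$. The minimax regret against $\mathcal K\subseteq\mathcal S$ is

$$
V_T(\mathcal K)=\inf_{\text{strategies}}\ \sup_{A_1,\dots,A_T}\Big[\sup_{\rho\in\mathcal K}L_T(\rho)-\log w\Big].
$$

The predictions need not belong to $\mathcal K$.

**Measurements.** A *measurement* is a finite family of nonzero matrices $A_y\succeq0$ with sum $I$. Under the state $\rho$, outcome $y$ has probability $\operatorname{Tr}(A_y\rho)$. We also use the *uniform measurement*, whose outcome is a unit vector $x\in\mathbb C^d$ with density $d\,x^*\rho x$ relative to the uniform law.

The next lemma records the classical arguments of Cover (1991) and Shtarkov (1987).

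**Lemma 2.1.**

(i) *Any finite convex combination of wealths is the wealth of a strategy. So is $\int e^{L_T}d\pi$ for any prior $\pi$ on $\mathcal S$. In particular, $e^{V_T(\cdot)}$ is finitely subadditive.*

(ii) *Perform $T$ adaptively chosen measurements, or $T$ uniform measurements. Let $P_\rho$ be the law of the outcomes and $p_\rho$ its density. For any $\rho_i\in\mathcal K$ and disjoint events $E_i$,*

$$
e^{V_T(\mathcal K)}\ge\int\sup_{\rho\in\mathcal K}p_\rho\ge\sum_iP_{\rho_i}(E_i).
$$

### 2.2 Definition

If $M'\preceq uW$, then $W$ loses at most $\log u$ relative to $M'$, whatever the outcome. We therefore look for a prediction that nearly dominates all states close to the current estimate. Both upper bounds rest on the following inequality.

**Lemma 2.2.** *Let $X,X'$ be $d\times m$ matrices, $N\succ0$, $\eta>0$ and $c\ge0$. Then*

$$
X'X'^*\preceq\Big(c^2+\frac1\eta\|N^{-1/2}(X'-cX)\|_2^2\Big)(XX^*+\eta N).
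$$

*Proof.* For every vector $a$,

$$
\|X'^*a\|\le c\|X^*a\|+\|N^{-1/2}(X'-cX)\|_2\,\|N^{1/2}a\|.
$$

Square and apply Cauchy–Schwarz. ∎

**Definition 2.3.** The *square-root smoothing* of $M\in\mathcal S$ at level $\gamma>0$ is

$$
\mathsf W_\gamma(M)=\frac1{1+\gamma}\Big(M+\gamma\frac{\sqrt M}{\operatorname{Tr}\sqrt M}\Big).
$$

We pair it with the concave regulariser $F(M)=(\operatorname{Tr}\sqrt M)^2\in[1,d]$. Square-root regularisers were used to remove logarithmic factors by Audibert and Bubeck (2009) for bandits, and by Allen-Zhu et al. (2015) for matrices.

### 2.3 Computation

**Algorithm 1.** Set $\gamma=\sqrt{(d-1)/T}$, $\alpha=1/(1+\gamma)$, $\beta=\alpha/\gamma$ and $\Theta_0=0$. In round $t$:

1. Let $M_t$ maximise $\operatorname{Tr}(\Theta_{t-1}M)+\beta F(M)+\alpha\log F(M)$ over $\mathcal S$.
2. Predict $W_t=\mathsf W_\gamma(M_t)$ and observe $A_t$.
3. Let $\tilde M_t$ maximise $\operatorname{Tr}(\Theta_{t-1}M)+\log\operatorname{Tr}(A_tM)+\beta F(M)$ over $\mathcal S$.
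4. Set $\Theta_t=\Theta_{t-1}+A_t/\operatorname{Tr}(A_t\tilde M_t)$.

Steps 3 and 4 form an implicit update (Kulis and Bartlett, 2010). Both objectives are concave, their size does not grow with $t$, and only $\Theta_t$ is kept between rounds.

## 3 Regret Guarantees

### 3.1 Competing with all states

**Theorem 3.1.** *On every sequence, the regret of Algorithm 1 against $\mathcal S$ is at most*

$$
2T\log\Big(1+\sqrt{\frac{d-1}{T}}\Big)\le2\sqrt{(d-1)T}.
$$

For a suitable $c$, the error term in Lemma 2.2 is proportional to the Bregman divergence of $-F$. The regulariser therefore absorbs it. See Appendix A.2.

### 3.2 Localisation

For $G_0\in\mathbb C^{d\times k}$ with $\|G_0\|_2=1$, define

$$
\mathcal B(G_0,r)=\{GG^*:\ G\in\mathbb C^{d\times k},\ \|G\|_2=1,\ \|G-G_0\|_2\le r\}.
$$

For $k=d$, this is the Bures ball of radius $r$ around $G_0G_0^*$.

**Theorem 3.2.** *For $0<r\le1$, we have $V_T(\mathcal B(G_0,r))\le2r\sqrt{2dT}$.*

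*Sketch of proof.* Relax the equation $M=GG^*$ to $M\succeq GG^*$. Near $G_0$, the slack $M-GG^*$ has trace at most $r^2$. We use the square root of this slack both to regularise and to smooth. Its trace is at most $r\sqrt d$, so both costs scale with $r$. The full proof is in Appendix A.2.

We then aggregate over a cover, as Cesa-Bianchi and Lugosi (2001) do for classical prediction.

**Corollary 3.3.** *For $T\ge k^2d$,*

$$
V_T(\mathcal S_k)\le\frac{D_k}2\log\frac{T}{k^2d}+7kd.
$$

## 4 Minimax Rates

### 4.1 Lower bounds

**Proposition 4.1.** *There is an absolute constant $C_0$ such that the following hold.*

(i) *For every integer $1\le s\le T$, we have $V_T(\mathcal S_k)\ge s\log(d/s)$.*

(ii) *If $T\ge d$, and $m,\ell$ are positive integers with $m\le k$ and $m\ell\le d$, then*

$$
V_T(\mathcal S_k)\ge2T\log\left(\sqrt{1-\frac{m\ell}T}+\Big(1-\frac1\ell\Big)\sqrt{\frac{d-m\ell}T}\right)-\frac Tm.
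$$

(iii) *If $T\ge k^2d$, then*

$$
V_T(\mathcal S_k)\ge\frac{D_k}2\log\frac T{k^2d}-C_0kd.
$$

In (ii), the outcomes are pure noise and the comparator fits the top $m$ eigenvectors of their sample covariance. The proofs are in Appendix A.3.

### 4.2 The three regimes

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$, $1\le k\le d$ and $T\ge1$,*

$$
c\,\mathcal R(d,k,T)\le V_T(\mathcal S_k)\le C\,\mathcal R(d,k,T).
$$

*Moreover, along any sequence of triples $(d,k,T)$:*

- *If $T/d\to0$, then $V_T(\mathcal S_k)\sim T\log(d/T)$.*
- *If $T/d\to\infty$ and $T/(k^2d)\to0$, then $V_T(\mathcal S_k)\sim2\sqrt{dT}$.*
- *If $T/(k^2d)\to\infty$, then $V_T(\mathcal S_k)\sim\frac{D_k}2\log\frac T{k^2d}$.*

Algorithm 1 is thus asymptotically minimax in the first two regimes. A rank constraint on the comparator does not change the leading term until $T$ is of order $k^2d$.

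### 4.3 Fixed dimension

Let $D=d^2-1$, and fix affine coordinates on the Hermitian matrices of trace one. For a measurement $\mathsf A=(A_y)$ and a state $\rho\succ0$, the Fisher information is the quadratic form

$$
\mathcal I_{\mathsf A,\rho}(\Delta)=\sum_y\frac{\operatorname{Tr}(A_y\Delta)^2}{\operatorname{Tr}(A_y\rho)}
$$

on traceless Hermitian matrices. Define

$$
j(\rho)=\sup_{\mathsf A}\sqrt{\det\mathcal I_{\mathsf A,\rho}},\qquad \mathcal J_d=\int_{\mathcal S}j(\rho)\,d\rho.
$$

The integral does not depend on the coordinates.

**Theorem 4.3.** *For each fixed $d$, the constant $\mathcal J_d$ is finite and, as $T\to\infty$,*

$$
V_T(\mathcal S)=\frac{d^2-1}2\log\frac T{2\pi}+\log\mathcal J_d+o(1).
$$

*For $d=2$, this reads $V_T(\mathcal S)=\frac32\log\frac T{6\pi}+2\log\pi+o(1)$.*

*Sketch of proof.* At an interior maximum of the likelihood, the adversary's rescaled matrices form a measurement. Its Fisher information is the observed curvature, so a prior proportional to $j$ handles all such sequences. Theorem 3.2 makes the boundary negligible. The lower bound combines Rissanen's (1996) cell counting with a two-stage measurement, as in Gill and Massar (2000). The full proof is in Appendix A.4.

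## 5 Conclusion

We determined the minimax regret of learning density matrices under logarithmic loss, up to absolute constants, for all dimensions, horizons and comparator ranks. The leading constants are exact away from the transitions $T\asymp d$ and $T\asymp k^2d$. We have not determined them at the transitions themselves. The strategy of Corollary 3.3 aggregates exponentially many local learners, and it remains open to attain its bound in polynomial time.

## A PROOFS

### A.1 Background (proof of section 2)

**Proof of Lemma 2.1.** (i) Average the predictions, with weights proportional to prior weight times current wealth. Since $\operatorname{Tr}(A_tW)$ is linear in $W$, the resulting wealth telescopes to the stated mixture. If strategy $i$ has regret at most $v_i$ against $\mathcal K_i$, prior weights proportional to $e^{v_i}$ give regret at most $\log\sum_ie^{v_i}$ against the union.

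(ii) Consider a strategy with regret at most $v$, and reveal to it the matrix of each observed outcome. Each measurement sums to $I$ and $\operatorname{Tr}W_t=1$, so its wealths sum to one over all outcome sequences $y$. Summing $\sup_\rho p_\rho(y)\le e^vw(y)$ gives the first inequality.

For the uniform measurement, partition the sphere into finitely many cells $Q$ of positive measure. Apply the finite case to the matrices $d\,\mathbb E[xx^*\mathbf 1_{x\in Q}]$, and let the mesh tend to zero. The sums converge to the integral because the densities $p_\rho$ are uniformly equicontinuous.

The second inequality follows by restricting the integral to the events $E_i$. ∎

### A.2 Regret guarantees (proofs of section 3)

**Proof of Theorem 3.1.** Let $M,M'\in\mathcal S$ with $M\succ0$. Put

$$
N=\sqrt M,\quad N'=\sqrt{M'},\quad c=\frac{\operatorname{Tr}N'}{\operatorname{Tr}N},\quad h_M(M')=\operatorname{Tr}N\cdot\operatorname{Tr}(N^{-1}M').
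$$

Expanding the square gives

$$
\operatorname{Tr}N\cdot\|N^{-1/2}(N'-cN)\|_2^2=h_M(M')-F(M').\tag{2}
$$

Thus the linear map $h_M$ lies above $F$ and agrees with it at $M$. It is therefore the differential of $F$ at $M$, and $F$ is concave.

Apply Lemma 2.2 with $X=N$, $X'=N'$ and $\eta=\gamma/\operatorname{Tr}N$. By (2) and $c^2=F(M')/F(M)\le h_M(M')/F(M)$,

$$
M'\preceq(1+\gamma)\,u\,\mathsf W_\gamma(M),\qquad u=\frac{h_M(M')}{F(M)}+\frac{h_M(M')-F(M')}{\gamma}.
$$

Since $\log u\le\log(1+\gamma)+\alpha u-1$, every nonzero $A\succeq0$ satisfies

$$
\log\frac{\operatorname{Tr}(AM')}{\operatorname{Tr}(A\mathsf W_\gamma(M))}+\beta F(M')\le2\log(1+\gamma)-1+\Big(\beta+\frac\alpha{F(M)}\Big)h_M(M').\tag{3}
$$

The maximisers $M_t$ and $\tilde M_t$ exist by compactness and upper semicontinuity. They are positive definite. Indeed, replacing a singular $M$ by $(1-\varepsilon)M+\varepsilon I/d$ raises $\operatorname{Tr}\sqrt M$ by at least $\sqrt{\varepsilon/d}-O(\varepsilon)$. It lowers the terms not involving $F$ by only $O(\varepsilon)$.

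Define

$$
\Lambda_t(M)=\sum_{s\le t}\Big[\log\operatorname{Tr}(A_s\tilde M_s)+\frac{\operatorname{Tr}(A_sM)}{\operatorname{Tr}(A_s\tilde M_s)}-1\Big],\qquad \Psi_t=\max_{\mathcal S}(\Lambda_t+\beta F).
$$

Then $\Lambda_t\ge L_t$, and $\Lambda_t(M)$ equals $\operatorname{Tr}(\Theta_tM)$ up to a constant. The concave functions $\Lambda_t+\beta F$ and $\Lambda_{t-1}+\log\operatorname{Tr}(A_t\,\cdot)+\beta F$ have the same value and gradient at $\tilde M_t$. Hence $\tilde M_t$ maximises both, and

$$
\Psi_t=\Lambda_{t-1}(\tilde M_t)+\log\operatorname{Tr}(A_t\tilde M_t)+\beta F(\tilde M_t).\tag{4}
$$

First-order optimality of $M_t$ gives, for all $M'\in\mathcal S$,

$$
\Lambda_{t-1}(M')+\Big(\beta+\frac\alpha{F(M_t)}\Big)h_{M_t}(M')\le\Lambda_{t-1}(M_t)+\beta F(M_t)+\alpha\le\Psi_{t-1}+\alpha.\tag{5}
$$

Combine (3)–(5) with $M=M_t$ and $M'=\tilde M_t$. As $1-\alpha=\alpha\gamma$,

$$
\Psi_t\le\Psi_{t-1}+\log\operatorname{Tr}(A_tW_t)+2\log(1+\gamma)-\alpha\gamma.
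$$

Finally, $\Psi_0=\beta d$ and $\Psi_T\ge L_T(\rho)+\beta$ for every state $\rho$. The regret is therefore at most

$$2T\log(1+\gamma)-T\alpha\gamma+\beta(d-1).$$

The last two terms cancel because $d-1=T\gamma^2$. ∎

**Proof of Theorem 3.2.** Consider the set

$$
\mathcal Z=\{(G,M):\ M\in\mathcal S,\ M\succeq GG^*,\ \operatorname{Re}\operatorname{Tr}(G_0^*G)\ge1-r^2/2\}.
$$

It is compact, and it is convex by the Schur complement. It contains $(G,GG^*)$ for each $G$ in the definition of $\mathcal B(G_0,r)$. On $\mathcal Z$ we have $\operatorname{Tr}(M-GG^*)\le1-(1-r^2/2)^2\le r^2$. Hence

$$
R(G,M):=\operatorname{Tr}\sqrt{M-GG^*}\in[0,r\sqrt d].
$$

Let $\eta=\sqrt{2/T}$ and $\Psi_t=\max_{\mathcal Z}\big[L_t(M)+\frac2\eta R(G,M)\big]$. In round $t$, take a point $Z=(G,M)$ attaining $\Psi_{t-1}$, put $N=\sqrt{M-GG^*}$, and predict

$$
W_t=\frac{M+\eta N}{1+\eta\operatorname{Tr}N}.
$$

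We have $N\succ0$. To see this, note that $\mathcal Z$ contains a point with first component $(1-r^2/2)G_0$ and slack $aI$, for some $a>0$. Moving a fraction $\varepsilon$ towards it gives slack at least $(1-\varepsilon)N^2+\varepsilon aI$. If $N$ were singular, $R$ would gain order $\sqrt\varepsilon$, while $L_{t-1}$ would lose only $O(\varepsilon)$.

Fix $Z'=(G',M')\in\mathcal Z$, and put $N'=\sqrt{M'-G'G'^*}$ and $E=G'-G$. The derivative $\dot R$ of $R$ at $Z$ in the direction $Z'-Z$ satisfies

$$
2\dot R=\operatorname{Tr}\big[N^{-1}(M'-M-EG^*-GE^*)\big]=\operatorname{Tr}\big[N^{-1}(N'^2-N^2+EE^*)\big].
$$

The block matrices $X=[G\ \ N]$ and $X'=[G'\ \ N']$ satisfy $XX^*=M$ and $X'X'^*=M'$. Moreover,

$$
\|N^{-1/2}(X'-X)\|_2^2=\operatorname{Tr}\big[N^{-1}(EE^*+N'^2)\big]-2\operatorname{Tr}N'+\operatorname{Tr}N=2\big(\dot R+R(Z)-R(Z')\big).
$$

Lemma 2.2 with $c=1$, together with $\log(1+x)\le x$, now gives

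$$
\log\frac{\operatorname{Tr}(A_tM')}{\operatorname{Tr}(A_tW_t)}\le\eta r\sqrt d+\frac2\eta\big(\dot R+R(Z)-R(Z')\big).
$$

Optimality of $Z$ and concavity of $L_{t-1}$ give $L_{t-1}(M')+\frac2\eta\dot R\le L_{t-1}(M)$. Add these two inequalities and maximise over $Z'$:

$$
\Psi_t\le\Psi_{t-1}+\log\operatorname{Tr}(A_tW_t)+\eta r\sqrt d.
$$

We have $\Psi_0\le2r\sqrt d/\eta$, and $\Psi_T\ge L_T(\rho)$ for each $\rho$ in the ball. The regret is thus at most $r\sqrt d\,(\eta T+2/\eta)=2r\sqrt{2dT}$. ∎

**Proof of Corollary 3.3.** Write $\rho\in\mathcal S_k$ as $GG^*$ with $G\in\mathbb C^{d\times k}$. By polar decomposition, right multiplication by a unitary makes the top $k\times k$ block of $G$ Hermitian. Such matrices form a real vector space of dimension $D_k+1$, and $G$ lies on its unit sphere.

Take a maximal $r$-separated subset of this sphere, with $r\le1$. The open balls of radius $r/2$ around its points are disjoint and lie in the shell with radii $1\pm r/2$. Its size is therefore at most

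$$
\frac{(1+r/2)^{D_k+1}-(1-r/2)^{D_k+1}}{(r/2)^{D_k+1}}\le2(D_k+1)(3/r)^{D_k}.
$$

The corresponding sets $\mathcal B(G_0,r)$ cover $\mathcal S_k$. Apply Theorem 3.2 and Lemma 2.1(i) with $r=k\sqrt{d/T}$:

$$
V_T(\mathcal S_k)\le\frac{D_k}2\log\frac T{k^2d}+2kd\log3+\log(4kd)+2\sqrt2\,kd.
$$

Since $kd\ge2$, the last three terms sum to at most $7kd$. ∎

### A.3 Minimax rates (proofs of subsections 4.1 and 4.2)

**Proof of Proposition 4.1(i).** The adversary can waste rounds by playing $I$, so $V_T\ge V_s$. Measure $s$ times in the standard basis. If outcome $i$ occurs $n_i$ times, the rank-one state with vector $(\sqrt{n_i/s})_i$ gives the sequence probability at least $s^{-s}$. There are $d^s$ sequences, and Lemma 2.1(ii) applies. ∎

**Proof of Proposition 4.1(ii).** Let $\Gamma$ be a $d\times T$ matrix of independent standard complex Gaussians, with columns $g_t$. The vectors $x_t=g_t/\|g_t\|$ are independent and uniform. Write $\Gamma=\sum_is_iu_iv_i^*$ with decreasing singular values, and let $\rho=\frac1m\sum_{i\le m}u_iu_i^*\in\mathcal S_k$. Lemma 2.1(ii) and Jensen's inequality give

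$$
V_T(\mathcal S_k)\ge\sum_t\mathbb E\log(d\,x_t^*\rho x_t)=\sum_t\mathbb E\log\frac{d\sum_{i\le m}s_i^2|v_{i,t}|^2}{m\|g_t\|^2}.
$$

By right unitary invariance, $(|v_{i,t}|^2)_{i\le m}$ is independent of the singular values. It has the law of $m$ coordinates of a uniform point in the simplex with $T$ vertices. Its sum $b_t$ satisfies

$$
\mathbb E\log b_t=\psi(m)-\psi(T)\ge\log(m/T)-1/m,
$$

where $\psi$ is the digamma function. Apply concavity of the logarithm with the weights $|v_{i,t}|^2/b_t$, each of mean $1/m$. Using also $\mathbb E\log\|g_t\|^2\le\log d$, we get

$$
V_T(\mathcal S_k)\ge T\Big(\frac2m\,\mathbb E\log\prod_{i\le m}s_i-\log T-\frac1m\Big).\tag{6}
$$

We use the bidiagonal model of Dumitriu and Edelman (2002). The singular values of $\Gamma$ have the law of those of a $d\times d$ lower bidiagonal matrix $J$ with independent nonnegative entries, where

$$
J_{ii}^2\sim\mathrm{Gamma}(T-i+1,1),\qquad J_{i+1,i}^2\sim\mathrm{Gamma}(d-i,1).
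$$

Split $\{1,\dots,m\ell\}$ into $m$ consecutive blocks of length $\ell$. Let $Q\in\mathbb R^{d\times m}$ have their normalised indicators as columns. Compression cannot increase singular values, so $\prod_{i\le m}s_i(J)\ge\det(Q^\top JQ)$.

The matrix $Q^\top JQ$ is lower triangular. Each of its diagonal entries is $1/\ell$ times the sum of the $\ell$ diagonal and $\ell-1$ subdiagonal entries of $J$ within a block. Since $e^{\psi(a)}\ge a-1$, these entries satisfy

$$
e^{\mathbb E\log J_{ii}}\ge\sqrt{T-m\ell},\qquad e^{\mathbb E\log J_{i+1,i}}\ge\sqrt{d-m\ell}.
$$

Convexity of log-sum-exp gives $\mathbb E\log\sum_iY_i\ge\log\sum_ie^{\mathbb E\log Y_i}$ for positive variables $Y_i$. Hence

$$
\frac1m\mathbb E\log\prod_{i\le m}s_i\ge\log\Big(\sqrt{T-m\ell}+(1-1/\ell)\sqrt{d-m\ell}\Big).
$$

Substitute this into (6). ∎

**Proof of Proposition 4.1(iii).** *Estimation.* Apply the uniform measurement and use the estimator $\hat\rho=\frac{d+1}T\sum_tx_tx_t^*-I$. Its analysis follows Guţă et al. (2020). For a unit vector $u$, the moments of the uniform law give

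$$
\mathbb E_\rho|u^*x|^{2q}=\frac{q!\,d!}{(d+q)!}(1+q\,u^*\rho u),\qquad q=1,2,\dots
$$

Thus $\hat\rho$ is unbiased, and $(d+1)|u^*x|^2$ has $q$-th moment at most $(q+1)!$. Bernstein's inequality gives, for an absolute $c_1>0$,

$$
P_\rho\big(|u^*(\hat\rho-\rho)u|>s\big)\le2e^{-c_1T\min(s,s^2)}.
$$

Take a union bound over a $1/4$-net of the unit sphere, of size at most $9^{2d}$. Since $T\ge d$, there is an absolute $C_1\ge1$ such that every state satisfies

$$
P_\rho\big(\|\hat\rho-\rho\|_\infty\le C_1\sqrt{d/T}\big)\ge1/2.\tag{7}
$$

*Packing.* Consider the matrices $X=\binom{\Delta}{B}$, with $\Delta$ traceless Hermitian of size $k$ and $B\in\mathbb C^{(d-k)\times k}$. They form a real vector space of dimension $D_k$. For $\|X\|_\infty\le1/2$, set

$$
Y=\binom{I+\Delta}{B},\qquad z=k+\operatorname{Tr}\big(B(I+\Delta)^{-1}B^*\big),\qquad\rho_X=\frac1zY(I+\Delta)^{-1}Y^*.
$$

Then $\rho_X\in\mathcal S_k$, $z\le3k/2$ and $\|Y\|_\infty\le3/2$. The first $k$ columns of $\rho_X$ equal $Y/z$, and its top left block has trace $k/z$. So if $\|\rho_X-\rho_{X'}\|_\infty=\delta$, then $|1/z-1/z'|\le\delta$ and

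$$
\|X-X'\|_\infty\le z\Big\|\frac Yz-\frac{Y'}{z'}\Big\|_\infty+z\Big|\frac1z-\frac1{z'}\Big|\,\|Y'\|_\infty\le4k\delta.
$$

By volume comparison, the ball $\|X\|_\infty\le1/2$ contains an $\varepsilon$-separated set of size at least $(2\varepsilon)^{-D_k}$. For $\varepsilon=9C_1k\sqrt{d/T}$, the events in (7) for the corresponding states are disjoint. Lemma 2.1(ii) gives $e^{V_T(\mathcal S_k)}\ge\frac12(2\varepsilon)^{-D_k}$, which proves the claim. ∎

**Proof of Theorem 4.2.** The upper bound follows from Theorem 3.1 for $T\le k^2d$, and from Corollary 3.3 otherwise.

For the lower bound, Proposition 4.1(iii) and $D_j\ge jd/2$ give an absolute $K\ge e$ such that

$$
V_T(\mathcal S_k)\ge\frac{jd}8\log\frac T{j^2d}\qquad\text{whenever }1\le j\le k\text{ and }T\ge Kj^2d.\tag{8}
$$

Since $\log x\le\sqrt x$, we always have $\mathcal R\le\sqrt{2dT}$. There are four cases.

- If $T\le d/2$, use Proposition 4.1(i) with $s=T$.
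- If $d/2<T\le Kd$, use it with $s=\lfloor d/2\rfloor$ to get $V_T(\mathcal S_k)\ge d/5$.
- If $Kd<T\le Kk^2d$, use (8) with $j=\lfloor\sqrt{T/(Kd)}\rfloor$ to get $V_T(\mathcal S_k)\ge\sqrt{dT/K}/16$.
- If $T>Kk^2d$, use (8) with $j=k$.

The first equivalence follows from Proposition 4.1(i) and Theorem 3.1. The third follows from Proposition 4.1(iii) and Corollary 3.3.

For the second, fix $\ell$ and take $m=\lceil\ell\sqrt{T/d}\,\rceil$. Then $m=o(k)$, so $m\ell=o(d)$. Proposition 4.1(ii) gives

$$
V_T(\mathcal S_k)\ge\big(2-3/\ell-o(1)\big)\sqrt{dT}.
$$

Let $\ell\to\infty$ and compare with Theorem 3.1. ∎

### A.4 Fixed dimension (proof of subsection 4.3)

**Proof of Theorem 4.3.** We use three elementary facts.

- Concatenating measurements, scaled by weights that sum to one, averages their Fisher forms.
- There is a measurement $\mathsf A^0$ whose elements span the Hermitian matrices. Its Fisher form dominates a fixed positive definite form at every $\rho\succ0$.
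- We have $\mathcal I_{\mathsf A,\rho}(\Delta)\le\|\rho^{-1/2}\Delta\rho^{-1/2}\|_\infty^2$. Also, $\rho'\preceq a\rho$ implies $\mathcal I_{\mathsf A,\rho}\le a\,\mathcal I_{\mathsf A,\rho'}$.

Hence $j$ is finite, positive and continuous on the interior of $\mathcal S$. Put $U_T=e^{V_T(\mathcal S)}(2\pi/T)^{D/2}$. We show that $U_T\to\mathcal J_d$.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and a number $J_0<\mathcal J_d$. By Riemann approximation, there are finitely many disjoint closed cubes $Q$ in the interior of $\mathcal S$, with centres $\rho_Q$ and measurements $\mathsf A_Q$, such that

$$
\rho\preceq(1+\varepsilon)\rho_Q\ \text{on }Q,\qquad\mathcal I_Q:=\mathcal I_{\mathsf A_Q,\rho_Q}\succ0,\qquad\sum_Q\operatorname{vol}(Q)\sqrt{\det\mathcal I_Q}\ge J_0.
$$

Use $\mathsf A^0$ for $\lceil\sqrt T\rceil$ rounds to guess the cube. The cubes are at positive distance from one another. By linear inversion and Chebyshev's inequality, the guess is correct with probability $1-o(1)$, uniformly over their union.

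In the remaining $n$ rounds, use the measurement $\mathsf A_Q$ of the guessed cube. Write $p_\rho(y)$ for its outcome probabilities and set, in coordinates,

$$
\hat\rho=\rho_Q+\frac1n\sum_t\mathcal I_Q^{-1}\frac{\nabla p(y_t)}{p_{\rho_Q}(y_t)}.
$$

Since $p_\rho$ is affine in $\rho$, this estimator is unbiased. On $Q$, the covariance $\Sigma_\rho$ of one summand satisfies $\Sigma_\rho\preceq(1+\varepsilon)\mathcal I_Q^{-1}$. It is nonsingular, because $\Sigma_{\rho_Q}=\mathcal I_Q^{-1}$ and all outcomes have positive probability throughout $Q$. By compactness it is uniformly nonsingular.

Place in $Q$ a grid of disjoint cells of side $\kappa/\sqrt n$. There are $(1-o(1))\operatorname{vol}(Q)\,n^{D/2}\kappa^{-D}$ of them. The summands are bounded, so the multivariate Berry–Esseen theorem applies uniformly. For a sufficiently small fixed $\kappa$, under the state at the centre of a cell, $\hat\rho$ falls in that cell with probability at least

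$$
(1-\varepsilon)\,\kappa^D\big(2\pi(1+\varepsilon)\big)^{-D/2}\sqrt{\det\mathcal I_Q}-o(1).
$$

The events specifying the guessed cube and the cell are disjoint. Lemma 2.1(ii) gives $\liminf U_T\ge(1-\varepsilon)(1+\varepsilon)^{-D/2}J_0$. Hence $\liminf U_T\ge\mathcal J_d$. Corollary 3.3 bounds $U_T$, so $\mathcal J_d<\infty$.

*Upper bound near the boundary.* Fix $0<\delta<1/d$ and let $\mathcal K_\delta=\{\rho\in\mathcal S:\rho\succeq\delta I\}$. The square roots of the other states lie in the compact set

$$
E_\delta=\{G\succeq0:\ \|G\|_2=1,\ \lambda_{\min}(G)\le\sqrt\delta\}.
$$

This is a subset of a $D$-dimensional sphere, and its surface measure $|E_\delta|$ tends to zero with $\delta$. By comparing spherical caps, a maximal $r$-separated subset has at most $C_d(|E_\delta|+o(1))r^{-D}$ points as $r\to0$.

Take $r=T^{-1/2}$. Theorem 3.2 gives regret at most $2\sqrt{2d}$ on each ball. By Lemma 2.1(i), some strategy has wealth $w_1$ with

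$$
\sup_{\rho\notin\mathcal K_\delta}e^{L_T(\rho)}\le\big(\omega(\delta)+o(1)\big)T^{D/2}w_1,\tag{9}
$$

where $\omega(\delta)\to0$ as $\delta\to0$.

*Upper bound in the interior.* Let $w_2$ be the wealth for the prior proportional to $j$ on $\mathcal K_{\delta/2}$. Suppose that $L_T$ attains its maximum over $\mathcal S$ at $\rho^\star\in\mathcal K_\delta$.

Stationarity says that $\sum_tA_t/\operatorname{Tr}(A_t\rho^\star)$ is a multiple of $I$. Pairing with $\rho^\star$ shows that the multiple is $T$. Thus the matrices $A_t/(T\operatorname{Tr}(A_t\rho^\star))$ form a measurement $\mathsf B$. For traceless Hermitian $\Delta$, the numbers $a_t=\operatorname{Tr}(A_t\Delta)/\operatorname{Tr}(A_t\rho^\star)$ satisfy

$$
\sum_ta_t=0,\qquad\sum_ta_t^2=T\,\mathcal I_{\mathsf B,\rho^\star}(\Delta),\qquad|a_t|\le\|\Delta\|_\infty/\delta.
$$

Put $H=(1+\varepsilon)\mathcal I_{\mathsf B,\rho^\star}+\varepsilon\mathcal I_{\mathsf A^0,\rho^\star}$. There is a neighbourhood of $\Delta=0$, depending only on $d,\varepsilon,\delta$, on which $\rho^\star+\Delta\in\mathcal K_{\delta/2}$ and

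$$
j(\rho^\star+\Delta)\ge(1-\varepsilon)j(\rho^\star),\qquad L_T(\rho^\star+\Delta)-L_T(\rho^\star)=\sum_t\log(1+a_t)\ge-\frac T2H(\Delta).
$$

Since $H/(1+2\varepsilon)$ is a Fisher form, $\sqrt{\det H}\le(1+2\varepsilon)^{D/2}j(\rho^\star)$. Also, $H$ dominates a fixed positive definite form. The integral of $e^{-TH/2}$ over the neighbourhood is therefore $(1-o(1))(2\pi/T)^{D/2}/\sqrt{\det H}$, uniformly over the sequences considered. It follows that

$$
e^{L_T(\rho^\star)}\le(1+o(1))\frac{(1+2\varepsilon)^{D/2}}{1-\varepsilon}\,\mathcal J_d\Big(\frac T{2\pi}\Big)^{D/2}w_2.\tag{10}
$$

On every sequence, the maximum likelihood is bounded by (9) or by (10). Mix the two strategies with weights proportional to the coefficients of $w_1$ and $w_2$. Letting $T\to\infty$, and then $\varepsilon,\delta\to0$, gives $\limsup U_T\le\mathcal J_d$.

*The case $d=2$.* Write $\rho=(I+v\cdot\sigma)/2$, where $\sigma$ is the vector of Pauli matrices and $|v|<1$. A measurement has elements $A_y=a_y(I+n_y\cdot\sigma)$, with $a_y>0$, $\sum a_y=1$, $\sum a_yn_y=0$ and $|n_y|\le1$. Its Fisher matrix is

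$$\mathcal I=\sum_y\frac{a_yn_yn_y^\top}{1+n_y\cdot v}.$$

As in Gill and Massar (2000),

$$
\operatorname{Tr}\big[(I_3-vv^\top)\mathcal I\big]\le\sum_ya_y(1-n_y\cdot v)=1.
$$

The arithmetic–geometric mean inequality gives $\det\mathcal I\le1/(27(1-|v|^2))$. Equality holds for $a_y=1/6$ and $n_y=\pm e_1,\pm e_2,\pm e_3$, where the basis is orthonormal and $e_1$ is parallel to $v$. Hence

$$
\mathcal J_2=3^{-3/2}\int_{|v|<1}\frac{dv}{\sqrt{1-|v|^2}}=3^{-3/2}\pi^2,
$$

which gives the stated formula. ∎
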